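# Correcting and Simplifying the Soundness Theorem for Statistical Causality Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the soundness theorem for the Statistical Causality Language (StaCL) of Kawamoto, Sato, and Suenaga. The theorem is false as stated: three axiom schemes have counterexamples on three variables. We restrict these schemes, keep all the others, and give a short, self-contained proof that the resulting system is sound. The result covers all finite, closed, acyclic data generators with independent sampling, under explicit conventions for auxiliary symbols and for conditioning on null events. The proof rests on a comparison of three fixed points and a connectivity test for $d$-separation. It uses neither a factorization of the joint distribution nor a cited theorem on $d$-separation.

## 1 Introduction

A causal conclusion drawn from observational data is only as reliable as the rules used to reach it. StaCL [7] is a modal logic in which such rules can be stated and derived. Its main theorem [7, Theorem 1] asserts that the deductive systems $\mathbf{AX}$ and $\mathbf{AX^{CP}}$ are sound: $\Gamma\vdash_g\varphi$ implies $\Gamma\models_g\varphi$ for every finite, closed, acyclic data generator $g$.

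The published argument has several layers. It factorizes the joint distribution by an induction that removes leaves. It imports the $d$-separation theorem and the semi-graphoid laws. It then treats several graphical axioms by separate analyses of chains, forks, and colliders.

However, the statement cannot be proved at its printed strength, because three of the schemes are invalid. We therefore prove a corrected statement, by an argument that needs none of these layers.

**Contributions.**

- We refute Eq2, PaNanc, and one direction of Dsep$_{\rm EI}$ (Section 2).
- We prove soundness when only these three schemes are restricted (Theorem 1). The class of generators is that of [7], and the semantic conventions are fixed in Section 3.
- We derive the three do-calculus rules in the corrected system, for equations and under positivity hypotheses. This uses two additional laws, which we also prove valid (Section 5).

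**Related Work.** We refer throughout to the arXiv version of [7]. We know of no other proof of its theorem and no earlier correction.

Our ingredients are known. Proposition 2 contains the composition property of Galles and Pearl [5], and forms of consistency and causal irrelevance [9]. Lazy intervention corresponds to the node splitting of Richardson and Robins [11]. Malinsky, Shpitser, and Richardson [9] obtain the do-calculus from consistency, irrelevance, and a Markov property that they cite. Here consistency also proves the Markov property. The fixed-point view of structural equations is standard (see, e.g., [12]), as is the "rolling rule" relating the fixed points of $F\rho$ and $\rho F$.

The $d$-separation theorem is due to Verma and Pearl [13]. Its usual short proof combines factorization with moralization [8], and there are diagrammatic proofs in [3, 4]. We use the pruning test in Darwiche's book [1, Chapter 4], which we reprove. The closest precedent for our independence argument is topological separation [2, 6], which splits the conditioning set between two disjoint ancestral closures. Our contribution is the correction of StaCL and the reduction of its soundness to these few facts.

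## 2 Illustrating Examples

In StaCL, an equation asserts equality in distribution. The formula $\lceil c/x\rceil\varphi$ asserts $\varphi$ after the term generating $x$ is replaced by the deterministic constant $c$. Full definitions follow in Section 3.

**Example 1 (A collider).** Let $g(x)=a$, $g(y)=b$, and $g(z)=h(x,y)$, where $a,b$ are independent fair bits and $h$ is exclusive-or. The diagram is $x\to z\leftarrow y$.

The scheme Dsep$_{\rm EI}$ yields
$$\lceil c/z\rceil\,\mathit{dsep}(x,y,z)\to \mathit{dsep}(x,y,z).$$
The premise holds, since the intervention deletes both arrows. The conclusion fails, since conditioning on $z$ opens the collider. The argument in [7, Appendix C.1] overlooks colliders that the intervention destroys.

The scheme Eq2 allows any occurrences of $x$ to be replaced by $y$ when $x=y$. It yields
$$x=y\to\big(\lceil c/x\rceil(x=c)\to\lceil c/x\rceil(y=c)\big),$$
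which is false here. Replacement also fails inside terms, because $h(x,x)$ and $h(x,y)$ have different laws. It fails inside causal predicates too: $x=z$ and $\mathit{nanc}(y,x)$ hold, but $\mathit{nanc}(y,z)$ does not.

**Example 2 (A chain).** Take the diagram $y_1\to x\to y_2$ and let $Y=\langle y_1,y_2\rangle$. The scheme PaNanc yields $\mathit{pa}(x,Y)\to\mathit{nanc}(Y,x)$. The parent set of $Y$ is $\{x\}$, so the premise holds. The conclusion fails because $y_1$ is an ancestor of $x$.

Each example refutes [7, Theorem 1] with $\Gamma=\emptyset$. Since Eq2 belongs to $\mathbf{AX}$, both systems are affected.

**Overview of the Proof.** Once the randomness is fixed, the variables form the unique fixed point of a map $F$. Let $\rho$ overwrite the intervened coordinates. Eager intervention replaces $F$ by $\rho F$, and lazy intervention replaces it by $F\rho$. Comparing these three fixed points settles the axioms on interventions.

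Next, $d$-separation is disconnection in a pruned diagram. A lazy intervention on the conditioning variables cuts exactly the arrows that this diagram omits among its vertices. Its components then use independent noise, which gives conditional independence.

## 3 Kripke Model and Language

We recall the semantics of [7]. Capital letters $X,Y,Z,W$ denote tuples from a finite set $V$ of causal variables. We identify tuples with sets and write $XY$ for their union.

**Data Generators.** A generator $g$ assigns to each variable a constant, a function symbol applied to variables and constants, or the undefined value $\bot$. Its diagram has an arrow $u\to v$ when the variable $u$ occurs in $g(v)$. All generators are *acyclic* and *closed*, the latter meaning that their terms mention no undefined variable. Each non-deterministic symbol occurs at most once in $g$.

**Possible Worlds.** A world is a pair $w=(g,\xi)$. The interpretation $\xi$ makes each symbol a function of its arguments and of its own noise variable, over a domain $\mathcal O$ of values. The noises are mutually independent, and deterministic symbols use none. All maps and singletons are measurable, and functions propagate $\bot$.

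For a fixed sample of the noises, the terms $g(v)$ define a map $F$ on $(\mathcal O\cup\{\bot\})^V$. Its coordinate $F_v$ reads only the parents of $v$. By recursion along the diagram, $F$ has exactly one fixed point $s$. We call the random vector $s$ the *solution* of $w$.

**Eager/Lazy Interventions.** Let $c$ be a tuple of deterministic constants, identified with their values in $\mathcal O$.

- The generator $g\lceil c/X\rceil$ assigns $c$ to $X$ and agrees with $g$ elsewhere. This deletes the arrows into $X$.
- The generator $g\lfloor c/X\rfloor$ substitutes $c$ for $X$ inside every term $g(v)$. This deletes the arrows out of $X$.

Both operations preserve our conditions on generators and leave $\xi$ unchanged. They also make sense for values that no constant denotes.

**Interpretation of Terms.** The conditional variable $Y|_{Z,X=c}$ denotes the kernel sending $o$ to the law of $s_{YZ}$ given $s_Z=o$ and $s_X=c$. Omitting one condition gives $Y|_Z$ or $Y|_{X=c}$. Conditioning is elementary, as in the calculations of [7].

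The *names* $c^{(g,X)}$ and $f^{(g,K)}$ denote, respectively, the law of $X$ and the kernel of the conditional variable $K$ in the world $(g,\xi)$. They are not used in generators or interventions.

Terms are evaluated sample by sample. Variables are read from $s$, ordinary symbols are interpreted by $\xi$, and $\downarrow_X$ projects onto $X$. Each occurrence of a name or conditional variable samples afresh from its law or kernel.

An *expression* $e$ is a tuple of terms, a function symbol, or a conditional variable. Its denotation $[\![e]\!]$ is its law or kernel. Two facts follow directly.

- **(T1)** For fixed $\xi$, generators with almost surely equal solutions give every expression the same denotation. The denotation of an expression without causal or conditional variables does not depend on the generator.
- **(T2)** Suppose that $u$ is a constant, or that $f$ occurs in neither $u$ nor $g$. Then the randomness of $f$ is independent of $u$, so $[\![f(u)]\!]$ is the kernel $[\![f]\!]$ applied to the law $[\![u]\!]$.

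**Formulas.** The equation $e=e'$ holds when $[\![e]\!]=[\![e']\!]$. A classical predicate is a property of the laws of its arguments. In particular, $\mathit{pos}(X)$ says that $s_X$ takes each value in $\mathcal O^X$ with positive probability. Connectives are classical, and a modality evaluates its formula in the intervened world. We write $\Gamma\models_g\varphi$ if, in every model, each world with generator $g$ that satisfies $\Gamma$ satisfies $\varphi$.

**Causal Predicates.** Let $\mathrm{An}(X)$ consist of $X$ and its ancestors. A *path* repeats no vertex and may traverse arrows in either direction. An interior vertex is a *collider* if both adjacent arrows point to it. A path is *$Z$-open* if its colliders lie in $\mathrm{An}(Z)$ and its other interior vertices lie outside $Z$. Then:

- $\mathit{dsep}(X,Y,Z)$ holds if no $Z$-open path joins $X$ to $Y$;
- $\mathit{nanc}(X,Y)$ holds if $X\cap\mathrm{An}(Y)=\emptyset$;
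- $\mathit{allnanc}(X,Y,Z)$ holds if $X$ consists of the members of $Y$ that are not proper ancestors of any member of $Z$;
- $\mathit{pa}(X,Y)$ holds if $X$ is the set of parents of members of $Y$, and $X\cap Y=\emptyset$.

**Null Events.** No value is specified in [7] for conditioning on a null event. We choose defaults under which its axioms on conditioning hold as printed. If $X$ and $Z$ are non-empty and $P(s_Z=o,s_X=c)=0$, then $Y|_{Z,X=c}$ takes the same value at $o$ as $Y|_Z$. All other null conditionals return $\bot$.

**Remark 1 (Reading of [7]).** We have settled some further ambiguities as follows.

- A lazily intervened variable keeps its generating term, and constants are not vertices. Thus lazy intervention only deletes arrows, as the proofs in [7] assume.
- Names are sampled independently, as the proof of PD in [7] requires, although its Appendix B.1 ties them to the original sample.
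- The fixed coordinates $X$ are dropped from the output of $Y|_{Z,X=c}$, so that both sides of DsepCI have the same type.

The counterexamples in Section 2 involve no lazy interventions, names, or conditionals. They depend neither on these choices nor on the defaults.

## 4 Axioms for StaCL

We list all the schemes of [7], writing $\varphi$ for $\vdash_g\varphi$. As there, the tuples in a scheme are non-empty and pairwise disjoint unless indicated otherwise. The three corrected schemes are marked ★.

**Basic Axioms.** We have the propositional tautologies (PT), modus ponens (MP), and the following.

- **Eq1:** $e=e$.
- **Eq2★:** $e=e'\to(\varphi\to\varphi')$, where the formula $\varphi'$ results from replacing some occurrences of $e$ by $e'$. *Each replaced occurrence must lie outside all modalities, and must be a whole side of an equation or a whole argument of a classical predicate.*
- **Eq$_{\rm C}$, Eq$_{\rm F}$:** $c^{(g,X)}=X$ and $f^{(g,K)}=K$.
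- **PD:** $(\mathit{pos}(X)\land c_0=X\land f=Y|_X\land c_1=XY)\to c_1=f(c_0)$, for arbitrary constants $c_0,c_1$.
- **MPD:** $X{\downarrow_Y}=Y$ for $Y\subseteq X$.

**Axioms for Interventions.** Square brackets stand for either kind of intervention, the same kind throughout a scheme.

- **DG:** $\vdash_g[c/X]\varphi$ iff $\vdash_{g[c/X]}\varphi$.
- **Eq$_{\rm EI}$, Eq$_{\rm LI}$:** $u=u'\leftrightarrow[c/X](u=u')$ for variable-free $u,u'$.
- **Split, Simul:** the two directions of $[c_1/X_1,c_2/X_2]\varphi\leftrightarrow[c_1/X_1][c_2/X_2]\varphi$.
- **Rpt:** $[c/X]\varphi\to[c/X][c/X]\varphi$.
- **Distr:** $[c/X]$ commutes with $\neg$ and $\land$.
- **Cmp:** $\big([c_1/X_1](X_2=c_2)\land[c_1/X_1](X_3=u)\big)\to[c_1/X_1,c_2/X_2](X_3=u)$.
- **Effect:** $\lceil c/X\rceil(X=c)$.
- **Cond:** $f=Y|_{X=c}\leftrightarrow\lfloor c/X\rfloor(f=Y|_{X=c})$.
- **Expd:** $\lceil c/X\rceil(c'=Y)\leftrightarrow\lfloor c/X\rfloor(c'=Y)$, for an arbitrary tuple $c'$ of constants.
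- **Excd:** $\mathit{pos}(Z)\to\big(\lceil c/X\rceil(f=Y|_Z)\leftrightarrow\lfloor c/X\rfloor(f=Y|_Z)\big)$.

These two groups form the corrected $\mathbf{AX}$. The corrected $\mathbf{AX^{CP}}$ adds the next group.

**Axioms with Causal Predicates.**

- **DsepCI:** $(\mathit{dsep}(X,Y,Z)\land\mathit{pos}(Z))\to Y|_{Z,X=c}=Y|_Z$.
- **DsepSm:** $\mathit{dsep}(X,Y,Z)\leftrightarrow\mathit{dsep}(Y,X,Z)$.
- **DsepDc:** $\mathit{dsep}(X,YW,Z)\to(\mathit{dsep}(X,Y,Z)\land\mathit{dsep}(X,W,Z))$.
- **DsepWu:** $\mathit{dsep}(X,YW,Z)\to\mathit{dsep}(X,Y,ZW)$.
- **DsepCn:** $(\mathit{dsep}(X,Y,Z)\land\mathit{dsep}(X,W,ZY))\to\mathit{dsep}(X,YW,Z)$.
- **Dsep$_{\rm EI}$★:** $\mathit{dsep}(X,Y,Z)\to\lceil c/Z\rceil\mathit{dsep}(X,Y,Z)$. *The converse is dropped.*
- **Dsep$_{\rm LI}$:** $\mathit{dsep}(X,Y,Z)\leftrightarrow\lfloor c/Z\rfloor\mathit{dsep}(X,Y,Z)$.
- **Nanc1:** $(\mathit{nanc}(X,Y)\land\mathit{nanc}(X,Z))\to\big(f=Y|_Z\leftrightarrow\lceil c/X\rceil(f=Y|_Z)\big)$.
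- **Nanc2:** $\mathit{nanc}(X,Y)\leftrightarrow\lceil c/X\rceil\mathit{nanc}(X,Y)$.
- **Nanc3:** $\mathit{nanc}(X,Y)\to\lceil c/X\rceil\mathit{dsep}(X,Y,\emptyset)$.
- **Nanc4:** $(\mathit{nanc}(X,Z)\land\mathit{dsep}(X,Y,Z))\to\mathit{nanc}(X,Y)$.
- **AllNanc:** $\mathit{allnanc}(X,Y,Z)\to\mathit{nanc}(X,Z)$, where only $X$ and $Z$ need be disjoint.
- **PaNanc★:** $\mathit{pa}(X,y)\to\mathit{nanc}(y,X)$, *for a single variable $y$.*
- **PaDsep:** $\mathit{pa}(Z,X)\to\lfloor c/X\rfloor\mathit{dsep}(X,Y,Z)$.

**Additional Laws.** We also validate three laws outside this list. The derivations in [7, Appendix D] use forms of the first two. The third recovers a sound form of replacement inside terms.

- **Mon:** $\mathit{dsep}(X,Y,Z)\to[c/W]\mathit{dsep}(X,Y,Z)$, where $W$ may overlap the other tuples.
- **Cond⁺:** $\mathit{pos}(XZ)\to\big(f=Y|_{Z,X=c}\leftrightarrow\lfloor c/X\rfloor(f=Y|_{Z,X=c})\big)$.
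- **Cong:** $(f=f'\land u=u')\to f(u)=f'(u')$, if $f,f'$ occur in none of $u,u',g$.

**Soundness.** We write $\Gamma\vdash_g\varphi$ if $\vdash_g\bigwedge\Gamma_0\to\varphi$ is derivable for some finite $\Gamma_0\subseteq\Gamma$.

**Theorem 1 (Soundness of the corrected systems).** *Let $g$ be a finite, closed, acyclic data generator, with the semantics of Section 3. If $\Gamma\vdash_g\varphi$ in the corrected $\mathbf{AX}$ or $\mathbf{AX^{CP}}$, with or without the additional laws, then $\Gamma\models_g\varphi$.*

*The same conclusion holds for every derivation in the original systems whose instances of Eq2, Dsep$_{\rm EI}$, and PaNanc are valid for the generators at which they are used.*

The proof occupies Appendices A–C. If one prefers every null conditional to return $\bot$, the same proof applies after replacing $\mathit{pos}(Z)$ by $\mathit{pos}(XZ)$ in DsepCI.

## 5 Reasoning with the Corrected Axioms

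The do-calculus [10] remains available for equations. Define
$$\theta:=(f=Y|_Z),\qquad \theta':=(f=Y|_{Z,X=c}),$$
$$\pi(c/X):=\mathit{pos}(Z)\land\mathit{pos}(XZ)\land\lfloor c/X\rfloor\mathit{pos}(Z).$$

**Proposition 1 (Do-calculus rules for equations).** *For pairwise disjoint non-empty tuples, the corrected $\mathbf{AX^{CP}}$ with Mon and Cond⁺ derives the following, both as written and under any intervention modality.*

1. $(\mathit{dsep}(X,Y,Z)\land\mathit{pos}(Z))\to(\theta\leftrightarrow\theta')$.
2. $(\lfloor c/X\rfloor\mathit{dsep}(X,Y,Z)\land\pi(c/X))\to(\lceil c/X\rceil\theta\leftrightarrow\theta')$.
3. $\big(\mathit{nanc}(X_1,Z)\land\lceil c_1/X_1\rceil(\mathit{dsep}(X_1X_2,Y,Z)\land\pi(c_2/X_2))\big)\to(\theta\leftrightarrow\lceil c_1/X_1,c_2/X_2\rceil\theta)$.

See Appendix D for the derivations. The versions for general formulas in [7, Proposition 2] are derived there with unrestricted Eq2, and we do not claim them.

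## 6 Conclusion

Three schemes of StaCL are invalid. Under the conventions of Section 3, restricting these three suffices for soundness, and the proof needs only uniqueness of fixed points and connectivity in a pruned diagram. We have not addressed completeness.

## Appendix

Appendix A proves the two basic facts and deduces conditional independence from them. Appendices B and C prove Theorem 1, and Appendix D proves Proposition 1.

## A Details on Interventions and Diagrams

### A.1 Comparing the Three Solutions

**Proposition 2 (Fixed points).** *Let $s,s^E,s^L$ be the solutions of $w$, $w\lceil c/X\rceil$, and $w\lfloor c/X\rfloor$. For every sample of the noises:*

1. *$s^E_X=c$, and $s^E$ agrees with $s^L$ outside $X$.*
2. *$s_X=c$ iff $s^L_X=c$, and in that case $s=s^L=s^E$.*
3. *If $X\cap\mathrm{An}(Y)=\emptyset$, then $s^E_Y=s_Y$.*

*Proof.* Let $\rho$ overwrite the $X$-coordinates with $c$. Then $s,s^E,s^L$ are the unique fixed points of $F,\rho F,F\rho$, respectively.

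1. Applying $\rho$ to $s^L=F\rho(s^L)$ shows that $\rho F$ fixes $\rho(s^L)$. Hence $s^E=\rho(s^L)$.
2. A vector $t$ with $t_X=c$ is fixed by $\rho$, so it is fixed by $F$ iff it is fixed by $F\rho$. Apply this to $t=s$ or $t=s^L$, and then use (1).
3. On $\mathrm{An}(Y)$, both $s$ and $s^E$ are computed by the same recursion. ∎

### A.2 Separation as Disconnection

For disjoint $X,Y,Z$, let $H(X,Y,Z)$ be the diagram restricted to $\mathrm{An}(XYZ)$, with all arrows out of $Z$ deleted.

**Proposition 3 (Pruning test; cf. [1]).** *$\mathit{dsep}(X,Y,Z)$ holds iff no path in $H=H(X,Y,Z)$ joins $X$ to $Y$.*

*Proof.* Take a $Z$-open path from $X$ to $Y$. From any of its vertices, following arrows forward along the path leads to an endpoint or a collider. So all its vertices lie in $\mathrm{An}(XYZ)$. The tail of each of its arrows is an endpoint or a non-collider, and hence lies outside $Z$. Thus the path lies in $H$.

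Conversely, choose a path $p$ in $H$ from $X$ to $Y$ with the fewest colliders. Its interior non-colliders are tails of arrows of $H$, so they lie outside $Z$. Suppose that some collider $v$ lies outside $\mathrm{An}(Z)$. Then a directed path $q$ leads from $v$ to $X$ or $Y$, say to $Y$ by symmetry. It avoids $Z$ and so lies in $H$.

Follow $p$ from $X$ until it first meets $q$, which happens no later than $v$, and continue along $q$. This is a path in $H$ from $X$ to $Y$. Its colliders are colliders of $p$ strictly before $v$, contradicting minimality. Hence $p$ is $Z$-open. ∎

### A.3 Conditional Independence

**Proposition 4 (Markov property).** *Let $X,Y,Z$ be disjoint. If $\mathit{dsep}(X,Y,Z)$ holds and $P(s_Z=o,s_X=c)>0$, then $s_Y$ has the same law given $s_Z=o,\ s_X=c$ as given $s_Z=o$.*

*Proof.* Let $A$ be the union of the components of $H=H(X,Y,Z)$ that meet $X$, and let $B$ be the remaining vertices of $H$. By Proposition 3, $Y\subseteq B$.

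Let $t$ be the solution of $w\lfloor o/Z\rfloor$. In that world, each vertex of $H$ reads only its parents in $H$. So $t_A$ and $t_B$ are computed from disjoint sets of noises and are independent.

Let $E_A$ and $E_B$ be the events that $t$ agrees with $o$ on $Z\cap A$ and on $Z\cap B$. By Proposition 2(2), the event $s_Z=o$ equals $E_A\cap E_B$, and $s=t$ on it. Hence, for measurable sets $C,D$,
$$P(s_X\in C,\ s_Y\in D,\ s_Z=o)=P(t_X\in C,\ E_A)\,P(t_Y\in D,\ E_B).$$
Whenever the conditioning event has positive probability, it follows that
$$P(s_Y\in D\mid s_X\in C,\ s_Z=o)=P(t_Y\in D\mid E_B).$$
The right side does not depend on $C$. Take $C=\{c\}$, and then take $C$ to be the whole space. ∎

## B Soundness of the Corrected AX

We show by induction on derivations, for all generators simultaneously, that $\vdash_g\varphi$ implies $\models_g\varphi$. Applying this to $\bigwedge\Gamma_0\to\varphi$ gives the statement with hypotheses.

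MP preserves validity. So does DG, in both directions, since each side says that $(g[c/X],\xi)\models\varphi$ for all $\xi$. Both parts of Theorem 1 therefore follow once each scheme of Section 4 is shown to hold in an arbitrary world with generator $g$.

### B.1 Validity of the Basic Axioms

PT, Eq1, Eq$_{\rm C}$, Eq$_{\rm F}$, and MPD hold by definition.

In Eq2★, each affected atom is evaluated in the current world and depends only on the denotations of its arguments. Its truth value is therefore unchanged.

Cong follows from (T2). For PD, positivity makes $\mathcal O$ countable, and (T2) gives
$$[\![f(c_0)]\!]=\sum_o P(s_X=o)\,P(s_{XY}\in\cdot\mid s_X=o)=[\![XY]\!]=[\![c_1]\!].$$

### B.2 Validity of the Axioms for Interventions

- **Distr.** Each intervention sends a world to exactly one world.
- **Split, Simul, Rpt.** The two sides evaluate $\varphi$ under the same generator.
- **Eq$_{\rm EI}$, Eq$_{\rm LI}$.** These follow from (T1).
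- **Effect, Expd, Excd.** These follow from Proposition 2(1), since $Y$ and $Z$ avoid $X$.
- **Cmp.** In $w[c_1/X_1]$, the first premise says that $s_{X_2}=c_2$ almost surely. By Proposition 2(2), the further intervention $[c_2/X_2]$ leaves the solution almost surely unchanged. By (T1), it preserves $X_3=u$.
- **Cond, Cond⁺.** By Proposition 2(2), each conditioning event is the same event in $w$ and in $w\lfloor c/X\rfloor$, and the solutions agree on it. If it has positive probability, the conditional laws agree. It can be null only in Cond, where both conditionals then return $\bot$. ∎

## C Soundness of the Corrected AX^CP

### C.1 Validity of the Axioms for d-Separation

We use Proposition 3 whenever $H$ appears.

- **DsepCI.** At a value $o$ with $P(s_Z=o,s_X=c)>0$, the kernels agree by Proposition 4. At other values they agree by the default of Section 3.
- **DsepSm, DsepDc.** These are immediate from the definition.
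- **DsepWu.** $H(X,Y,ZW)$ is a subgraph of $H(X,YW,Z)$.
- **DsepCn.** A $Z$-open path from $X$ to $YW$ cannot meet $Y$, since an initial segment would violate the first premise. It therefore ends in $W$ and is $ZY$-open, violating the second.
- **Dsep$_{\rm EI}$★, Mon.** Deleting arrows can only shrink $H(X,Y,Z)$.
- **Dsep$_{\rm LI}$.** A directed path to $XYZ$ can be stopped at its first vertex in $XYZ$, and then uses no arrow out of $Z$. So deleting those arrows changes neither $\mathrm{An}(XYZ)$ nor $H(X,Y,Z)$.

### C.2 Validity of the Axioms with Other Causal Predicates

- **Nanc1.** Apply Proposition 2(3) to $YZ$.
- **Nanc2.** A directed path from $X$ to $Y$ can be started at its last vertex in $X$, and then uses no arrow into $X$. So such a path exists before the intervention iff one exists after it.
- **Nanc3.** After the intervention, an $\emptyset$-open path from $X$ to $Y$ starts with an outgoing arrow and has no collider. It is therefore directed, contradicting $\mathit{nanc}(X,Y)$.
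- **Nanc4.** A directed path from $X$ to $Y$ avoids $Z$ by $\mathit{nanc}(X,Z)$. It is therefore $Z$-open, contradicting $\mathit{dsep}(X,Y,Z)$.
- **AllNanc.** $X$ contains neither a member of $Z$ nor a proper ancestor of one.
- **PaNanc★.** By acyclicity, $y$ is not an ancestor of any of its parents.
- **PaDsep.** After the lazy intervention, no arrow leaves $X$, and every arrow into $X$ comes from $Z$. So the vertices of $X$ are isolated in $H(X,Y,Z)$.

This completes the proof of Theorem 1. ∎

## D Derivation of the Do-Calculus Rules

We follow the route of [7, Appendix D]; see also [9]. A formula derivable for every generator can be placed under any modality by DG. By Distr, we can then reason with it propositionally under that modality. It thus suffices to derive the three rules as written.

1. Eq1 and Eq2★ give symmetry of equality. Now apply DsepCI and Eq2★, replacing a whole side of an equation in each direction.

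2. We have
$$\lceil c/X\rceil\theta\ \leftrightarrow\ \lfloor c/X\rfloor\theta\ \leftrightarrow\ \lfloor c/X\rfloor\theta'\ \leftrightarrow\ \theta'.$$
The three steps use Excd, rule 1 under the lazy modality, and Cond⁺.

3. By Nanc2, $\mathit{nanc}(X_1,Z)$ holds under $\lceil c_1/X_1\rceil$. Under that modality, DsepSm and DsepDc give $\mathit{dsep}(X_i,Y,Z)$ for $i=1,2$, and Nanc4 gives $\mathit{nanc}(X_1,Y)$. Nanc2 moves this last formula outside, so Nanc1 yields $\theta\leftrightarrow\lceil c_1/X_1\rceil\theta$.

   Under the same modality, Mon and rules 1 and 2 for $X_2$ yield $\theta\leftrightarrow\lceil c_2/X_2\rceil\theta$. Split and Simul then merge the two interventions. ∎
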